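# From Static to Adversarial: The Price of Switching Policies in Non-Stationary Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When every change of policy costs $\beta$, the optimal regret of episodic reinforcement learning (RL) over $T$ episodes is $\tilde\Theta(\sqrt T)$ for a fixed loss distribution and $\tilde\Theta(T^{2/3})$ for adversarial losses. We determine what happens between these extremes. Suppose an adversary changes the loss distribution arbitrarily, at hidden times that are at least $m$ episodes apart. For $S$ states and $A$ actions, we show that the minimax regret, switching costs included, is

$$\sqrt{\beta SAT}+\big(\beta SA\min\{1,\beta/m\}\big)^{1/3}T^{2/3},$$

up to logarithmic factors and a factor $H^2$, where $H$ is the episode length. Thus $\sqrt T$ regret survives $\sqrt T$ adversarial changes, and the full $T^{2/3}$ price is due only when $m\lesssim\beta$. One efficient algorithm attains the bound without knowing $m$. It also adapts at the optimal rate to sequences that are only close to this model, and so covers every oblivious loss sequence. Unknown transitions add only a term of order $\sqrt T$. We further obtain the optimal trade-off between loss regret and the number of switches, and an extension to linear losses.

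## 1 Introduction

Deploying a new policy is often expensive, since it may have to be validated, approved and distributed. A standard model charges the learner a **switching cost** $\beta$ whenever its policy differs from that of the previous episode.

Two cases are well understood. In **static RL**, the loss distribution never changes, and $\tilde O(\sqrt T)$ regret needs only $O(\log\log T)$ switches [2, 3]. In **adversarial RL**, Shi, Liang and Shroff [1] showed that the optimal regret becomes $\tilde\Theta(T^{2/3})$.

The motivation for the adversarial model is that real environments are non-stationary. Its hard instances, however, change in every episode, whereas demand patterns or user populations tend to persist and then shift. This raises the question: *how non-stationary must the environment be before switching costs increase the regret, and by how much do they increase it?*

Existing methods do not answer it. Suppose there are $L=T/m$ stationary regimes. Batching, as in [1], gives $T^{2/3}$ for every $L$. Tracking the best policy of each regime gives $\sqrt{LT}$, even before switches are charged [9]. Both bounds exceed $\sqrt T$ polynomially as soon as $L$ is polynomial in $T$. We show that the correct rate is $\sqrt T+(LT)^{1/3}$. For $L\gg\sqrt T$ this is smaller than $L$, so the learner cannot afford even one switch per regime.

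### 1.1 Our Contributions

**First**, we prove a lower bound for every regime length $m$ and approximation error $\varepsilon$ (Theorem 1). Its construction keeps the differences between policies so rare that searching for them does not repay the switching cost. It also gives a trade-off in which the loss regret with $N$ switches passes through the rates $N^{-1/2}$, $N^{-2}$ and $N^{-1}$ (Theorem 2).

**Second**, we give an algorithm that matches the lower bound in $T,m,\varepsilon,\beta,S$ and $A$, and knows neither $m$ nor $\varepsilon$ (Theorem 3). Its estimator is exactly unbiased for every loss sequence, yet becomes more accurate when regimes are long. The remaining variance comes from differences between policies. A correlation inequality for random deterministic policies shows that the learner can recover the cost of this variance by exploiting those differences.

**Third**, we extend the guarantee to unknown transitions (Theorem 5). We also extend it to linear losses, where it no longer depends on the number of states (Theorem 6).

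Our bounds are not tight in $H$. For fully adversarial losses, the dependence on $H$ in [1] is better.

## 2 Related Work

**Switching costs:** The $T^{2/3}$ lower bound for bandits is due to Dekel et al. [4], and our lower bound uses a variant of their multiscale Gaussian process. Two recent papers are closest to our upper bound. Cesa-Bianchi et al. [6] characterize feedback graphs with switching costs. They introduce the principle that loss saved by reacting to observations, on a random time scale, can pay for estimation variance. Gan [5] finds the sharp logarithmic factor for bandits, using comparisons across a random switching time and loss-triggered *detours*. We borrow these ideas. Neither paper treats MDPs or bounds that improve with the stability of the environment.

**Between stochastic and adversarial losses:** The bandit algorithms of [7, 8] adapt to constant gaps between arms. Constant gaps alone do not remove the $T^{2/3}$ barrier [8], and we make no assumption on gaps. Dynamic regret without switching costs is studied in [9].

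**Adversarial MDPs:** We use mirror descent over occupancy measures [10], confidence sets and upper occupancy bounds [11, 12], the log-barrier [13], and a bonus similar to that of [14].

## 3 Problem Formulation

We use the model of [1], and also allow random losses. The $S$ non-terminal states form disjoint layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_{H-1}$. There are $A\ge2$ actions and a fixed transition function $P$ from each layer to the next.

In episode $t$, the learner picks a **deterministic** policy $\pi_t$, possibly at random. It observes its trajectory and the losses $l_t(s,a)\in[0,1]$ of the visited pairs only. The functions $l_1,\dots,l_T$ are independent, with distributions fixed in advance and means $\mu_t$. Point masses give the oblivious adversary, and identical distributions give static RL.

For a deterministic or stochastic policy $\pi$, let $q^\pi(s,a)$ and $q^\pi(s)$ be its visitation probabilities. Let $V_t^\pi,Q_t^\pi$ be its value functions under $\mu_t$, and put $v_t(\pi)=V_t^\pi(s_0)$. The regret is

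$$R(T)=\underbrace{\max_\pi\ \mathbb E\sum_{t=1}^T\big(v_t(\pi_t)-v_t(\pi)\big)}_{\text{loss regret}}+\beta\,\mathbb E\sum_{t=1}^{T-1}\mathbf 1\{\pi_{t+1}\ne\pi_t\}.$$

We assume $1\le\beta\le T$ and write $\iota=\log_2(2SAT)$. The symbols $\tilde O,\tilde\Omega$ hide constants and powers of $\iota$, and $\|\cdot\|$ is the Euclidean norm.

**Non-stationarity:** For an integer $1\le m\le T$, the losses belong to $\mathcal C(m,\varepsilon)$ if the following holds. There is a partition of $\{1,\dots,T\}$ into intervals of length at least $m$, called *regimes*, and there are $[0,1]$-valued loss functions $\nu_t$, constant on each regime, such that

$$\sum_{t=1}^Te_t^2\le\varepsilon^2T,\qquad e_t:=\|\mu_t-\nu_t\|_\infty .$$

Static RL lies in $\mathcal C(T,0)$. Every sequence lies in both $\mathcal C(1,0)$ and $\mathcal C(T,1)$. Our bounds are expressed through

$$\mathcal R_\beta(m,\varepsilon)=\sqrt{\beta SAT}+\Big(\beta SA\min\Big\{1,\frac\beta m+\varepsilon^2\Big\}\Big)^{1/3}T^{2/3}.$$

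## 4 A Lower Bound

**Theorem 1.** *Let $2H\le S\le A^{H-1}$, $T\ge\beta SA$, $m\le T/4$ and $\varepsilon\in[0,1]$. There is a known transition function such that every algorithm has*

$$R(T)\ge c\,\mathcal R_\beta(m,\varepsilon)$$

*on some deterministic loss sequence in $\mathcal C(m,\varepsilon)$. Here $c=c_0\iota^{-3/2}$, and $c_0\in(0,1]$ is universal.*

The proof is in Appendix A. The ratio $\beta/m$ has a simple explanation. Suppose that, within a regime, a fraction $p$ of the alternatives differ substantially from the current policy. A switch finds one with probability $p$ and can then save about $m$. The adversary must therefore keep $pm\lesssim\beta$. A comparison of two policies then has variance about $\beta/m$ rather than $1$.

We next replace the cost by a limit on the number of switches. Define

$$\mathcal T(N)=\frac{SAT}N+\min\Big\{T\sqrt{\frac{SA}N},\ \frac{SAT^2}{mN^2}\Big\}.$$

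**Theorem 2.** *Let $S,A,H,m$ be as in Theorem 1, let $T\ge SA$, and let $SA\le N\le c\,\mathcal R_1(m,0)/2$. Every algorithm that makes at most $N$ switches has loss regret $\tilde\Omega(\mathcal T(N))$ on some instance in $\mathcal C(m,0)$.*

The proof is in Appendix B, and Theorem 4 gives the matching upper bound. The $N^{-1/2}$ trade-off of [1] thus stops being necessary once $N$ exceeds $(SA)^{1/3}(T/m)^{2/3}$.

## 5 Learning with a Known Transition Function

Our algorithm is called Hold–Splice–Detour (HSD). As in [1], it groups episodes into *super-episodes*, and it switches at most three times in each.

**A forecaster:** Let $\mathcal Y=\{y\in\mathbb R^S:y\ge0,\ \|y\|_1\le1\}$, and let $\tau\le T$. We use a standard tracking guarantee in the style of Hazan and Seshadhri [15]. Lemmas 1–4 are proved in Appendix C.

**Lemma 1.** *There is a polynomial-time deterministic rule $F$, whose output is a convex combination of $0$ and its inputs, with the following property. Let $Y_1,\dots,Y_\tau\in\mathcal Y$ be independent with means $y_t$. Let $\tilde y_t\in\mathcal Y$ be a fixed sequence with at most $k$ constant pieces. Then*

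$$\sum_t\mathbb E\|F(Y_1,\dots,Y_{t-1})-y_t\|^2\le\sum_t\|\tilde y_t-y_t\|^2+6k\iota .$$

**One super-episode:** The inputs are a stochastic policy $\bar\pi$ and a length $\tau$ that is a power of two. Number the episodes $1,\dots,\tau$. Let $p$ be the law of a deterministic policy whose actions are drawn from $\bar\pi(\cdot|s)$, independently over states.

Draw $\pi,\pi^\circ\sim p$ and a uniform layer $h$, all independently. Let $\pi'$ agree with $\pi$ before layer $h$, and with $\pi^\circ$ from layer $h$ on. From episode $t$, record the vector

$$Y_t(s)=\mathbf 1\{s_{t,h}=s\}\cdot\frac1H\sum_{j\ge h}l_t(s_{t,j},a_{t,j}).$$

The forward and backward forecasts are $F_t=F(Y_1,\dots,Y_{t-1})$ and $F_t^{\leftarrow}=F(Y_\tau,\dots,Y_{t+1})$. Put $r_t=\min\{t,\tau+1-t\}$ and $Z=\sum_t1/r_t\le2\iota$. Run one of three modes, chosen uniformly.

- **Hold.** Play $\pi$ throughout. Set $X=\sum_t(Y_t-F_t)$.
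- **Splice.** Draw $\zeta$ with $\Pr[\zeta=t]=1/(Zr_t)$. Play $\pi$ through episode $\zeta$, and $\pi'$ afterwards. Set $X=Zr_\zeta(F_\zeta-F_\zeta^{\leftarrow})$.
- **Detour.** Draw a uniform episode $\zeta$ and a uniform length from $\{1,2,4,\dots,\tau\}$. Let $I$ be the dyadic interval of that length containing $\zeta$. Play $\pi$, with one exception: with probability equal to the total loss of episode $\zeta$ divided by $H$, play $\pi^\circ$ on $\{t\in I:t>\zeta\}$. Set $X=0$.

The output is

$$\hat g(s,a)=3H^2X(s)\big(\mathbf 1\{\pi(s)=a\}-\bar\pi(a|s)\big).\tag{1}$$

A splice compares two policies at the same moment, so changes that affect both alike cancel. Its forecasts are biased, but the hold mode estimates exactly the bias that matters. In the next three lemmas, expectations are conditional on the history before the super-episode, and sums over $t$ run within it.

**Lemma 2.** *For every loss sequence, $\mathbb E\hat g(s,a)=q^{\bar\pi}(s,a)\,\alpha(s,a)$, where $\alpha(s,a)=\sum_t\big(Q_t^{\bar\pi}(s,a)-V_t^{\bar\pi}(s)\big)$.*

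**Paying for the variance:** Define

$$\Gamma=\sum_{I\text{ dyadic}}\operatorname{Var}_{\pi\sim p}\Big(\sum_{t\in I}v_t(\pi)\Big),\qquad\mathcal E=\sum_te_t^2,\qquad m'=\min\{m,\tau\}.$$

**Lemma 3.** *For losses in $\mathcal C(m,\varepsilon)$ and $c_1=5000$,*

$$\mathbb E\|\hat g\|^2\le c_1\iota^2\Big[H^4\tau\Big(\mathcal E+\frac\tau{m'}\Big)+\frac{H^2\tau}{m'}\Gamma\Big].$$

**Lemma 4.** *For every loss sequence,*

$$\mathbb E\sum_tv_t(\pi_t)\le\sum_tv_t(\bar\pi)+H-\frac{\Gamma}{6\iota H\tau}.$$

The same quantity $\Gamma$ raises the variance and lowers the loss. Hence the learner need not know why the observed variance is large. It can simply halve $\tau$. Either the environment changes quickly and the extra switches are needed, or $\Gamma$ is large and the detours pay for them.

**Updating the occupancy measure:** Let $\Omega$ be the polytope of occupancy measures. Let $\gamma=1/T$, and let $D_\psi$ be the Bregman divergence of $\psi(q)=-\sum_{s,a}\ln(q(s,a)+\gamma)$.

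> **Algorithm 1: HSD**
>
> **Parameters:** $\kappa=3\beta+H$ and $\Lambda=SA\iota$. Let $\tau_0\ge1$ be the largest power of two with $\tau_0^2\le\kappa T/(24\iota H^3\Lambda)$. If there is none, play a fixed policy.
>
> **For** phases $i=0,1,\dots$, until $T$ episodes have been played:
>
> Set $\tau_i=2^{-i}\tau_0$, $B_i=\kappa T/\tau_i$, $\eta_i=\Lambda/B_i$ and $\hat q=\arg\min_\Omega\psi$. Repeat Steps 1–3 until the sum of $\eta_i\|\hat g\|^2$ over the phase reaches $B_i$.
>
> *Step 1:* Run a super-episode of length $\tau_i$ with $\bar\pi(a|s)\propto\hat q(s,a)$, taken uniform where $\hat q(s,\cdot)=0$.
>
> *Step 2:* Set $\hat l=(\hat g-H\tau_i\gamma)/(\hat q+\gamma)$, entrywise.
>
> *Step 3:* Replace $\hat q$ by $\arg\min_{q\in\Omega}\{\eta_i\langle q,\hat l\rangle+D_\psi(q,\hat q)\}$.

Each update is a convex program of polynomial size.

**Theorem 3.** *With $P$ known, HSD satisfies*

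$$R(T)\le\tilde O\big(H^2\,\mathcal R_\beta(m,\varepsilon)\big)$$

*simultaneously for all $(m,\varepsilon)$ such that the losses belong to $\mathcal C(m,\varepsilon)$.*

The proof is in Appendix D. For fixed $H,S,A,\beta$, the regret is $\tilde O(\sqrt T)$ when regimes last $\sqrt T$ episodes. This remains true if another $\sqrt T$ episodes have arbitrary losses. The theorem also applies when changes are not separated at all.

**Corollary 1.** *Let $\mathcal V=\sum_t\|\mu_{t+1}-\mu_t\|_\infty$. Then HSD has regret $\tilde O\big(H^2(\sqrt{SA}+(SA)^{1/3}\mathcal V^{1/6})\sqrt{\beta T}\big)$.*

*Proof.* Take $m=\min\{T,\lceil\sqrt{\beta T/\mathcal V}\rceil\}$. Cut time into intervals with lengths in $[m,2m)$, and let $\nu_t$ be the first mean in each interval. Then $\sum e_t^2\le\sum e_t\le2m\mathcal V$. Apply Theorem 3. ∎

**Theorem 4.** *In the setting of Theorem 2, a single phase of HSD, tuned to $m$ and $N$, makes at most $N$ switches and has loss regret $\tilde O(H^3\mathcal T(N))$ on $\mathcal C(m,0)$.*

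The proof is in Appendix E.

## 6 Learning with an Unknown Transition Function

We make two changes to HSD.

1. Before super-episode $u$, let $M_u(s,a)$ be the number of visits to $(s,a)$. Form an $\ell_1$ ball around its empirical next-state distribution, with radius
$$\rho_u(s,a)=\min\big\{2,\sqrt{8S\iota/M_u(s,a)}\big\}.$$
Unvisited pairs are unconstrained. Let $\mathcal P$ contain the transition functions that lie in all balls formed so far. If this would be empty, keep the previous set. Let $\Omega$ contain all occupancy measures under members of $\mathcal P$. This is a polytope [11], and it is refreshed before Step 3.

2. Let $q^+(s,a)$ and $q^-(s,a)$ be the largest and smallest probabilities that $\bar\pi$ visits $(s,a)$, over the set $\mathcal P$ in force at the start of the super-episode. In Step 2, use
$$\hat l=\frac{\hat g-H\tau_iw}{q^++\gamma},\qquad w=q^+-q^-+\gamma .\tag{2}$$

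Taking $\mathcal P=\{P\}$ recovers Algorithm 1. The estimator (1) never uses $P$.

**Theorem 5.** *With $P$ unknown, the modified algorithm satisfies*

$$R(T)\le\tilde O\big(H^2\mathcal R_\beta(m,\varepsilon)+H^{3/2}S^2\sqrt{\beta AT}\big)$$

*simultaneously for all $(m,\varepsilon)$ such that the losses belong to $\mathcal C(m,\varepsilon)$.*

The proof is in Appendix D. The term that depends on non-stationarity is unchanged. We have not optimized the power of $S$ in the additional term.

## 7 Learning with Linear Losses

**Theorem 6.** *Suppose $P$ is known and $\mu_t(s,a)=\langle\phi(s,a),\theta_t\rangle$ for known features $\phi(s,a)\in\mathbb R^d$. There is an algorithm for which Theorem 3 holds with $SA$ replaced by $d^3$, including inside logarithms. It needs to observe only the total loss of each episode.*

The proof is in Appendix F. Tabular losses are linear, so the dependence on $T,m,\varepsilon,\beta$ is optimal. We claim neither optimality in $d$ nor computational efficiency here.

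## 8 Conclusion and Future Work

The price of switching is governed by $\beta/m$, the cost of a switch relative to the lifetime of a regime. The static and adversarial rates are the ends of one curve, and a single algorithm attains all of it.

The dependence on $H$ remains open. So does the exact rate for $L$ changes with arbitrary spacing, which our results place between $\sqrt T+(LT)^{1/3}$ and $L^{1/6}\sqrt T$.

## References

[1] M. Shi, Y. Liang, N. Shroff. Near-optimal adversarial reinforcement learning with switching costs. arXiv:2302.04374, 2023.

[2] Y. Bai, T. Xie, N. Jiang, Y.-X. Wang. Provably efficient Q-learning with low switching cost. NeurIPS, 2019.

[3] D. Qiao, M. Yin, M. Min, Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. ICML, 2022.

[4] O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.

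[5] C. Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.

[6] N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco, T. Koren. The price of partial information with switching costs: a complete characterization for feedback graphs. arXiv:2606.03851, 2026.

[7] C. Rouyer, Y. Seldin, N. Cesa-Bianchi. An algorithm for stochastic and adversarial bandits with switching costs. ICML, 2021.

[8] I. Amir, G. Azov, T. Koren, R. Livni. Better best of both worlds bounds for bandits with switching costs. NeurIPS, 2022.

[9] C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT, 2021.

[10] A. Zimin, G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. NeurIPS, 2013.

[11] A. Rosenberg, Y. Mansour. Online convex optimization in adversarial Markov decision processes. ICML, 2019.

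[12] C. Jin, T. Jin, H. Luo, S. Sra, T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. ICML, 2020.

[13] C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS, 2020.

[14] H. Luo, C.-Y. Wei, C.-W. Lee. Policy optimization in adversarial MDPs: improved exploration via dilated bonuses. NeurIPS, 2021.

[15] E. Hazan, C. Seshadhri. Efficient learning algorithms for changing environments. ICML, 2009.

[16] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[17] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, M. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs report, 2003.

[18] Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

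[19] J. Abernethy, E. Hazan, A. Rakhlin. Interior-point methods for full-information and bandit online learning. IEEE Trans. Inf. Theory, 2012.

## A Proof of Theorem 1

**Reduction to bandits:** Give layer $h$ exactly $\lceil\lfloor S/4\rfloor/A^{H-1-h}\rceil$ states, all reachable through deterministic transitions. This uses at most $S/2+H\le S$ states. Make the remaining states unreachable.

Put losses only on the $K=\lfloor S/4\rfloor A\ge SA/8$ reachable pairs of the last layer, which we call *arms*. Changing the arm requires changing the policy. With $\theta=\min\{1,\beta/m\}$, it suffices to prove three lower bounds, of orders

$$\sqrt{\beta KT},\qquad\iota^{-3/2}(\theta\beta K)^{1/3}T^{2/3},\qquad\iota^{-3/2}(\varepsilon^2\beta K)^{1/3}T^{2/3}.$$

Let $N$ be the number of arm switches.

**Step-1 (The first bound):** Let $k=\lfloor\sqrt{\beta KT}/2\rfloor\in[1,T/2]$. After episode $m$, place $n=\lfloor(T-2m)/k\rfloor\ge T/(4k)$ consecutive windows of length $k$.

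Run the algorithm with all arm losses equal to $1$. If $\mathbb EN\ge Kn/4$, its regret is at least $\sqrt{\beta KT}/8$. Otherwise it touches at most $\mathbb EN+n\le3Kn/4$ arm–window pairs in expectation. Some pair is then untouched with probability at least $1/4$.

Set the loss of that arm to $0$ from the start of that window onward. The new sequence is in $\mathcal C(m,0)$. The pair is untouched with the same probability, so the regret is at least $k/4$.

**Step-2 (The second bound):** We may assume $\theta\ge\sqrt{\beta K/T}$, since otherwise Step-1 suffices. We use random loss tables, so we may also take the learner to be deterministic. Set

$$p=\frac\theta{16},\qquad M=8\Big(\frac{\theta T^2}{\beta^2K^2}\Big)^{1/3},\qquad\Delta=2^{-10}\sqrt{\frac p{\iota^3M}},\qquad\sigma=\frac1{32\iota}.$$

Then $M\ge8/\theta$, and hence $\Delta\le p/2$.

*Step-2-i (The instances):* Use $n=\lfloor T/m\rfloor-1$ blocks of length $m$, followed by one regime of zero losses. Thus $nm\ge T/2$.

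Attach independent standard Gaussians $\xi_I$ to the dyadic intervals of block indices, which occupy at most $\iota$ levels. Let $W_b=\sigma\sum_{I\ni b}\xi_I$. A union bound gives

$$\Pr[\max_b|W_b|>1/8]\le2Te^{-8\iota}\le1/32.$$

Let $x_b$ be $1/2+W_b$ clipped to $[1/4,3/4]$. Given $W$, draw independent bits $C_b$ with means $x_b$.

Under $\mathbb P_0$, the loss of each arm throughout block $b$ is $C_b$, flipped independently with probability $p$. Under $\mathbb P_i$, the conditional probability that arm $i$ has loss $1$ is lowered by $\Delta$, for both values of $C_b$. Every realized table is in $\mathcal C(m,0)$.

*Step-2-ii (Searching does not pay):* Let $f_b$ be the first arm played in block $b$, let $y_b$ be its loss, and let $n_i=|\{b:f_b=i\}|$.

Condition on $W$ and the history, and suppose all losses seen in this block equal $y_b$. The prior odds of either value of $C_b$ are at most $3$. The first observation multiplies the odds of $C_b\ne y_b$ by at most $2p$, and later observations do not increase them. So $C_b\ne y_b$ has probability at most $6p$. A newly tried arm therefore differs from $y_b$ with probability at most $8p$.

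Finding such an arm saves at most $m$ in the block, and $8pm\le\beta/2$. The worst-case regret $R$ thus satisfies

$$R\ge\tfrac\beta2\,\mathbb E_0N\qquad\text{and}\qquad R\ge\Delta m\,\mathbb E_i[n-n_i]\quad\text{for every }i.\tag{3}$$

If $\mathbb E_0N\ge KM/16$, the first inequality proves the bound. Assume otherwise. Let $N_i$ count the entries into and exits from arm $i$, including an entry in episode 1. Then $\sum_i\mathbb E_0N_i\le2\mathbb E_0N+1\le KM/4$. At most one arm has $n_i>n/2$. By Markov's inequality and $K\ge2$, some $i$ satisfies

$$\mathbb P_0(\mathcal G)\ge1/4,\qquad\mathcal G=\{n_i\le n/2,\ N_i\le M\}.$$

To compare probabilities of $\mathcal G$, freeze the learner's arm once $N_i>M$. This leaves $\mathcal G$ unchanged and ensures $N_i\le2M$.

*Step-2-iii (Information across blocks):* Let $\Delta'=\Delta/(1-2p)\le2\Delta$ and $u_b=\mathbf 1\{f_b=i\}$. Define an auxiliary law $\mathbb Q$ like $\mathbb P_0$, but with $z_b=W_b-\Delta'u_b$ in place of $z_b=W_b$.

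Fix the uniform random variables that generate the bits and flips. Then $u_b$ is a function of $z_1,\dots,z_{b-1}$. Write $\Sigma=\operatorname{Cov}(W)=\mathsf L\mathsf L^\top$, with $\mathsf L$ lower triangular and invertible. The vector $\mathsf L^{-1}z$ is white noise under $\mathbb P_0$. Under $\mathbb Q$ it has the predictable drift $-\Delta'\mathsf L^{-1}u$. The chain rule gives

$$\mathrm{KL}(\mathbb Q\|\mathbb P_0)\le\tfrac12\Delta'^2\,\mathbb E_{\mathbb Q}[u^\top\Sigma^{-1}u].$$

Here $\Sigma=\sigma^2\mathsf B\mathsf B^\top$, where $\mathsf B$ is the incidence matrix of blocks and dyadic intervals. The vector $u$ has at most $2M$ runs of ones, and each run is a disjoint union of at most $2\iota$ dyadic intervals. Hence $u=\mathsf Ba$ with $\|a\|^2\le4\iota M$. Since $\mathsf B^\top(\mathsf B\mathsf B^\top)^{-1}\mathsf B$ is a projection, $u^\top\Sigma^{-1}u\le4\iota M/\sigma^2$. The divergence is therefore at most $2^{13}\iota^3M\Delta^2$.

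*Step-2-iv (Information inside blocks):* Fix $W$ with $\max_b|W_b|\le1/8$, so that nothing is clipped. We compare $\mathbb Q$ with $\mathbb P_i$, adding some bits $C_b$ to the transcript. For Bernoulli laws we use $\mathrm{KL}(a\|b)\le(a-b)^2/(b(1-b))$.

If $f_b\ne i$, reveal $C_b$ at once. It has the same law in both experiments. Only the first observation of arm $i$ contributes, and it contributes at most $4\Delta^2/p$.

If $f_b=i$, the first loss has mean $p+(1-2p)x_b-\Delta$ under both laws, so it contributes nothing. If the learner leaves $i$ within the block, reveal $C_b$ at that moment. For each $y$, the two probabilities of $\{y_b=y,\ C_b\ne y\}$ differ by at most $2\Delta$, while $\Pr[y_b=y]\ge1/4$. The conditional probabilities of $C_b\ne y_b$ thus differ by at most $8\Delta$. Under $\mathbb P_i$ this conditional probability lies in $[p/8,1/2]$. Revealing $C_b$ therefore contributes at most $2^{10}\Delta^2/p$, and the other arms then contribute nothing.

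Every contributing block contains an entry into or an exit from $i$. The total divergence is at most $2^{11}M\Delta^2/p$.

*Step-2-v (Conclusion):* By Pinsker's inequality,

$$|\mathbb P_0(\mathcal G)-\mathbb P_i(\mathcal G)|\le\tfrac1{32}+96\sqrt{\iota^3M\Delta^2/p}=\tfrac18 .$$

So $\mathbb P_i(\mathcal G)\ge1/8$, and (3) gives $R\ge\Delta T/32=\Omega\big(\iota^{-3/2}(\theta\beta K)^{1/3}T^{2/3}\big)$.

**Step-3 (The third bound):** Step-1 suffices unless $\varepsilon^2\ge\sqrt{\beta K/T}$. In that case $(\beta/\varepsilon)K\le T$. Apply Step-2 with regime length $1$ and switching cost $\beta/\varepsilon$, and multiply all losses and costs by $\varepsilon$. The losses are then within $\varepsilon$ of zero, so they belong to $\mathcal C(m,\varepsilon)$. The regret is $\Omega\big(\iota^{-3/2}\varepsilon(\beta K/\varepsilon)^{1/3}T^{2/3}\big)$. ∎

## B Proof of Theorem 2

Let $N'=2N/c$. The continuous function $\mathcal R_\beta(m,0)/\beta$ is at least $N'$ at $\beta=1$, and at most $2SA\le N'$ at $\beta=T/(SA)$. Choose $\beta$ where it equals $N'$. By Theorem 1, the loss regret is at least $c\beta N'-\beta N=\beta N$.

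Each of the two terms of $\mathcal R_\beta(m,0)$ is at most $\beta N'$. Rearranging gives

$$\beta\ge\frac{SAT}{N'^2}\qquad\text{and}\qquad\beta\ge\min\Big\{T\sqrt{\frac{SA}{N'^3}},\ \frac{SAT^2}{mN'^3}\Big\}.$$

Multiplying by $N$ proves the claim. ∎

## C Proofs of Lemmas 1–4

### C.1 Proof of Lemma 1

For each set $J\subseteq\{2,\dots,\tau\}$ of restart times, define an expert. It predicts the average of the observations since its last restart, or $0$ if there are none. Give it prior weight proportional to $\tau^{-|J|}$. The normalizing constant is at most $e$.

Let $F$ be the exponentially weighted average of these experts, with squared loss and rate $1/4$. Grouping experts by their last restart computes it in polynomial time.

Since $\mathcal Y$ has squared diameter at most $2$, the squared loss is $1/4$-exp-concave. The regret to an expert of prior mass $\omega$ is therefore at most $4\ln(1/\omega)$ [16, Section 3.3]. For the expert that restarts at the breakpoints of $\tilde y$, this is at most $4k\iota$.

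On one piece, the regret of the running average $\bar Y$ to the best constant equals $\sum_j\|Y_j-\bar Y_{j-1}\|^2/j\le2\iota$. Hence

$$\sum_t\big(\|F_t-Y_t\|^2-\|\tilde y_t-Y_t\|^2\big)\le6k\iota .$$

Take expectations. Since $Y_t$ is independent of $F_t$, the variances of $Y_t$ cancel. ∎

### C.2 Proof of Lemma 2

When $\pi$ is played, $Y_t$ has mean $y_t^h(\pi)$. Its entries are $q^\pi(s)V_t^\pi(s)/H$ on $\mathcal S_h$, and zero elsewhere.

Given $\pi$ and $h$, the law of $F_t$ in a splice with $\zeta=t$ is the same as in a hold. The forward forecasts therefore cancel in expectation:

$$3\,\mathbb E[X\mid\pi,h]=\sum_ty_t^h(\pi)-b^h(\pi).\tag{4}$$

Here $b^h(\pi)$ is the expected sum of the backward forecasts under $\pi'$. It depends on $\pi$ only through the layers before $h$.

Fix $s$. Then $X(s)=0$ unless $h$ is the layer of $s$, which has probability $1/H$. In that case $b^h(\pi)$ is independent of $\pi(s)$, so it contributes zero to the mean of (1). Independence across layers gives

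$$\mathbb E\big[q^\pi(s)V_t^\pi(s)\mid\pi(s)=a\big]=q^{\bar\pi}(s)\,Q_t^{\bar\pi}(s,a).$$

Substituting into (1) proves the lemma. ∎

### C.3 Proof of Lemma 3

Variances are over $\pi\sim p$, and $v_I=\sum_{t\in I}v_t$.

**Step-1 (Values at different states are positively correlated):** We claim that, for every $h$ and $t$,

$$\mathbb E\|y_t^h(\pi)-y_t^h(\pi')\|^2\le2\operatorname{Var}(v_t)/H^2.\tag{5}$$

Drop the index $t$. Put $\delta_x=Q^{\bar\pi}(x,\pi(x))-V^{\bar\pi}(x)$, which has mean zero and depends only on $\pi(x)$. Let $q^\pi(x|s)$ be the probability of reaching $x$ from $s$. It depends only on the layers before $x$. The performance difference identity reads

$$V^\pi(s)-V^{\bar\pi}(s)=\sum_xq^\pi(x|s)\,\delta_x .$$

Multiply two such sums. Consider a cross term with $x\ne x'$, where $x$ is in a layer no earlier than $x'$. The factor $\delta_x$ is independent of all other factors, so the term has mean zero. Thus

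$$\operatorname{Cov}\big(V^\pi(s),V^\pi(s')\big)=\sum_x\mathbb E[q^\pi(x|s)q^\pi(x|s')]\ \mathbb E\delta_x^2\ \ge0 .$$

Now condition on the layers before $h$, use the law of total variance, and discard the off-diagonal covariances:

$$\operatorname{Var}(v)\ge\sum_{s\in\mathcal S_h}\mathbb E[q^\pi(s)^2]\operatorname{Var}(V^\pi(s))=\frac{H^2}2\,\mathbb E\|y^h(\pi)-y^h(\pi')\|^2 .$$

**Step-2 (Long regimes make differences persist):** We claim that

$$\sum_tr_t\operatorname{Var}(v_t)\le\frac{64\tau}{m'}\Gamma+18H^2\tau\mathcal E.\tag{6}$$

Let $U$ be the intersection of a regime with the super-episode. Let $\tilde v$ be the value under the corresponding $\nu_t$, so that $|v_t-\tilde v|\le He_t$ on $U$. Choose a dyadic $I\subseteq U$ with $|I|\ge|U|/4$. Comparing $\tilde v$ with $v_I/|I|$ gives

$$\operatorname{Var}(\tilde v)\le\frac{32\operatorname{Var}(v_I)}{|U|^2}+\frac{8H^2}{|U|}\sum_{t\in U}e_t^2 .$$

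We always have $\sum_Ur_t\le\tau|U|$. We also have $\sum_Ur_t\le\tau|U|^2/m'$. This is immediate if $|U|\ge m'$. Otherwise $U$ is not a whole regime, so it contains an endpoint of the super-episode, and $r_t\le|U|$ on $U$.

Use the second bound for the first term above, and the first bound for the second term. Then apply $\operatorname{Var}(v_t)\le2\operatorname{Var}(\tilde v)+2H^2e_t^2$ and sum over $U$. This gives (6).

**Step-3 (Final step):** At most $2+\tau/m\le3\tau/m'$ regimes meet the super-episode. Replacing $\mu_t$ by $\nu_t$ moves $y_t^h(\pi)$ by at most $e_t$. By Lemma 1, for any fixed policy, the total expected squared error of either forecast is at most $\Phi=\mathcal E+18\iota\tau/m'$.

In a hold, split $Y_t-F_t$ into noise and forecast error. This gives $\mathbb E\|X\|^2\le2\tau+2\tau\Phi\le3\tau\Phi$.

In a splice, split $F_t-F_t^\leftarrow$ into two forecast errors and $y_t^h(\pi)-y_t^h(\pi')$. By (5),

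$$\mathbb E\|X\|^2\le3Z\Big(2\tau\Phi+\frac2{H^2}\sum_tr_t\operatorname{Var}(v_t)\Big).$$

Averaging over the three modes and using (6),

$$\mathbb E\|X\|^2\le90\iota^2\tau\Big(\mathcal E+\frac\tau{m'}\Big)+\frac{256\iota\tau}{H^2m'}\Gamma .$$

Finally, $\|\hat g\|^2\le18H^4\|X\|^2$ by (1). ∎

### C.4 Proof of Lemma 4

This is the covariance calculation of [5], applied on dyadic intervals. Both $\pi$ and $\pi'$ have law $p$, and $\mathbb E_pv_t(\pi)=v_t(\bar\pi)$. So only detours change the expected loss.

Given $\pi$, a detour after episode $\zeta$ occurs with probability $v_\zeta(\pi)/H$. Moreover,

$$\mathbb E\big[v_\zeta(\pi)(v_t(\pi^\circ)-v_t(\pi))\big]=-\operatorname{Cov}(v_\zeta,v_t).$$

With $j=1+\log_2\tau\le\iota$, the expected change is

$$-\frac1{3jH\tau}\sum_I\ \sum_{\zeta<t\text{ in }I}\operatorname{Cov}(v_\zeta,v_t)=\frac{j\sum_t\operatorname{Var}(v_t)-\Gamma}{6jH\tau}\le H-\frac\Gamma{6\iota H\tau}.\qquad∎$$

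## D Proof of Theorems 3 and 5

Put $C=72c_1\iota^3$ and

$$B^*=\big(CH^3\Lambda\kappa T\big)^{1/2}+\big(CH^3\Lambda\kappa\,(\kappa/m+H\varepsilon^2)\,T^2\big)^{1/3}.$$

If $\beta/m+\varepsilon^2>1$, first replace $(m,\varepsilon)$ by $(T,1)$. Since $\kappa\le4\beta H$, we then have $B^*=\tilde O(H^2\mathcal R_\beta(m,\varepsilon))$.

If $\tau_0$ does not exist, the regret is at most $HT\le\kappa T\le B^*$. Otherwise $B_0$, $\iota H\tau_0$, $HSA$ and $\beta$ are all $O(B^*)$. Every super-episode also satisfies

$$\eta_i\tau_i\le\frac1{24\iota H^3},\qquad|\hat g(s,a)|\le6\iota H^2\tau_i,\qquad\|\hat g\|^2\le144\iota^2H^4\tau_i^2.\tag{7}$$

If $\tau_i=1$, then $\|X\|\le1$, so the phase total is at most $18H^4\Lambda/\kappa<B_i$. Such a phase never ends early, and the algorithm is well defined.

**Step-1 (Good super-episodes):** Call a super-episode *good* if it fits within the horizon and $P$ lies in every ball formed before it. The second condition is omitted when $P$ is known. Goodness is determined before the super-episode begins, and the good super-episodes form an initial segment.

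An empirical distribution of $n$ samples on at most $S$ points has $\ell_1$ error at least $r$ with probability at most $2^Se^{-nr^2/2}$ [17]. By a union bound, some ball misses $P$ with probability at most $1/T$. Super-episodes that are not good thus contribute $O(H\tau_0+\beta)$ to the regret. All sums over $u$ below run over good super-episodes.

**Step-2 (One phase):** Let $\pi^*$ be the best fixed policy, with occupancy measure $q^*$.

*Step-2-i (Bias):* Since $\hat q$ induces $\bar\pi$, we have $\langle\hat q,\alpha\rangle=0$. The performance difference identity then gives

$$\sum_t\big(v_t(\bar\pi)-v_t(\pi^*)\big)=\langle\hat q-q^*,\alpha\rangle.$$

Both $\hat q$ and $q^{\bar\pi}$ lie between $q^-$ and $q^+$, and $|\alpha|\le H\tau_i$. By Lemma 2 and (2), we have $0\le\alpha-\mathbb E\hat l\le2H\tau_iw/(q^++\gamma)$ entrywise. Hence

$$\langle\hat q-q^*,\alpha\rangle\le\langle\hat q-q^*,\mathbb E\hat l\rangle+2H\tau_i\|w\|_1 .$$

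*Step-2-ii (Mirror descent):* Let $x=\eta_i(\hat q+\gamma)\hat l$, entrywise. By (7) and $w\le2$, we have $|x|\le1/2$. The unconstrained update $\tilde q$ satisfies $\tilde q+\gamma=(\hat q+\gamma)/(1+x)$. The three-point identity gives

$$\eta_i\langle\hat q-q^*,\hat l\rangle=D_\psi(q^*,\hat q)-D_\psi(q^*,\tilde q)+\sum_{s,a}\big(x-\ln(1+x)\big).$$

The last sum is at most $\|x\|^2\le2\eta_i^2\|\hat g\|^2+\eta_iH\tau_i\|w\|_1$.

The next iterate is the Bregman projection of $\tilde q$ onto $\Omega$. If the next super-episode is good, then $q^*\in\Omega$, and projecting does not increase $D_\psi(q^*,\cdot)$. The first iterate of the phase minimizes $\psi$, so its divergence is at most $SA\ln(1+T)\le\Lambda$.

Write $G_i=\sum_{u\in\text{phase }i}\eta_i\|\hat g_u\|^2$. Telescoping gives

$$\sum_{u\in\text{phase }i}\langle\hat q_u-q^*,\hat l_u\rangle\le\frac\Lambda{\eta_i}+2G_i+H\tau_i\sum_{u\in\text{phase }i}\|w_u\|_1.\tag{8}$$

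**Step-3 (Summing the phases):** Each super-episode adds at most $3\beta$ for switches, and $H$ from Lemma 4. Over phase $i$ these charges total at most $B_i$. Also $\Lambda/\eta_i=B_i$.

If phase $i+1$ contains a good super-episode, then $B_{i+1}=2B_i\le2G_i$. We charge its cost $2B_{i+1}$ to phase $i$. Define

$$\Gamma^{(i)}=\sum_{u\in\text{phase }i}\frac{\Gamma_u}{6\iota H\tau_i},\qquad\mathcal W=3H\,\mathbb E\sum_u\tau_{[u]}\|w_u\|_1,$$

where $\tau_{[u]}$ is the length of super-episode $u$. Lemma 4 and Step-2 yield

$$R(T)\le O(B^*)+\sum_i\mathbb E\big[6G_i-\Gamma^{(i)}\big]+\mathcal W.\tag{9}$$

*Phases with $B_i<B^*$.* By the stopping rule and (7), $G_i\le B_i+6\iota H\tau_i$. Since $\Gamma^{(i)}\ge0$, these phases contribute $O(B^*)$.

*Phases with $B_i\ge B^*$.* Let $m_i'=\min\{m,\tau_i\}$, so that $1/m_i'\le1/m+1/\tau_i$. By the definition of $B^*$,

$$\eta_i\tau_i^2\Big(\frac1{m_i'}+\frac{H\varepsilon^2}\kappa\Big)\le\frac{\Lambda\kappa T}{B_i^2}+\frac{\Lambda\kappa(\kappa/m+H\varepsilon^2)T^2}{B_i^3}\le\frac2{CH^3}\Big(\frac{B^*}{B_i}\Big)^2.\tag{10}$$

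Apply Lemma 3 to each term of $6G_i$. This is legitimate because membership in phase $i$ is determined before a super-episode begins. By (10), the coefficient of $\Gamma_u$ is

$$6c_1\iota^2H^2\eta_i\tau_i/m_i'\le\frac1{6\iota H\tau_i},$$

so $\Gamma^{(i)}$ cancels these terms. Using $H\le\kappa$ and (10) again, what remains is at most

$$6c_1\iota^2H^4\eta_i\tau_iT\Big(\varepsilon^2+\frac1{m_i'}\Big)\le6c_1\iota^2H^3B_i\cdot\eta_i\tau_i^2\Big(\frac1{m_i'}+\frac{H\varepsilon^2}\kappa\Big)\le\frac{(B^*)^2}{B_i}.$$

These bounds sum to at most $2B^*$. Thus (9) gives $R(T)\le O(B^*)+\mathcal W$.

When $P$ is known, $w=\gamma$ and $\mathcal W\le3HSA$. This proves Theorem 3.

**Step-4 (Unknown transitions):** In a good super-episode, each member of $\mathcal P$ is within total variation $\rho_u(s,a)$ of $P$ at $(s,a)$. By coupling trajectories, the two probabilities of visiting any given state under $\bar\pi$ differ by at most $\langle q^{\bar\pi},\rho_u\rangle$. Therefore

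$$\|w_u\|_1\le2S\langle q^{\bar\pi},\rho_u\rangle+SA\gamma .$$

Let $n_u(s,a)\le\tau_0$ be the number of visits during super-episode $u$. The hold mode alone shows that its conditional mean is at least $\tau_{[u]}q^{\bar\pi}(s,a)/3$. Hence

$$\mathcal W\le18HS\,\mathbb E\sum_u\langle n_u,\rho_u\rangle+3HSA .$$

Fix $(s,a)$. Super-episodes with $M_u<\tau_0$ contain fewer than $2\tau_0$ visits in total, so they contribute at most $4\tau_0$. All others satisfy $n_u/\sqrt{M_u}\le3(\sqrt{M_u+n_u}-\sqrt{M_u})$.

There are at most $HT$ visits altogether. Telescoping and Cauchy–Schwarz give

$$\sum_u\langle n_u,\rho_u\rangle\le4SA\tau_0+9S\sqrt{\iota AHT}.$$

Substituting $\tau_0$ gives $\mathcal W=\tilde O(H^{3/2}S^2\sqrt{\beta AT})+O(B^*)$. This proves Theorem 5. ∎

## E Proof of Theorem 4

Let $\tau$ be the smallest power of two that is at least $3T/N$. Run $\lfloor T/\tau\rfloor$ super-episodes, and then keep the last policy. This uses at most $N$ switches.

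For any $\eta\le1/(24\iota H^3\tau)$, Lemma 4 and Step-2 of Appendix D bound the loss regret by

$$\frac\Lambda\eta+\mathbb E\sum_u\Big(2\eta\|\hat g_u\|^2-\frac{\Gamma_u}{6\iota H\tau}\Big)+O(HN+H\tau).$$

With $\eta=m'/(CH^3\tau^2)$, Lemma 3 shows that the $\Gamma_u$ terms cancel and that the sum is $O(HN)$. The bound becomes $\tilde O\big(H^3SA(\tau^2/m+\tau)+HN\big)$.

With $\eta=\sqrt{SA/N}/(24\iota H^3\tau)$, the last inequality of (7) gives $\tilde O\big(H^3T\sqrt{SA/N}+HN\big)$.

Use the better of the two choices. Finally, $N\le\mathcal R_1(m,0)$ implies $N=O(\mathcal T(N))$. ∎

## F Proof of Theorem 6

Let $\phi(\pi)=\sum_{s,a}q^\pi(s,a)\phi(s,a)$, and let $\mathcal K$ be the convex hull of these vectors. Passing to its affine hull, we may assume that $\mathcal K$ has full dimension $d\ge1$. Put $\iota=\log_2(2d^3T)$.

We use the following facts [18, 19]. The set $\mathcal K$ has a self-concordant barrier $\psi$ with parameter $\vartheta=O(d)$. For interior $x$ and unit $\xi$, the point $x+\nabla^2\psi(x)^{-1/2}\xi$ lies in $\mathcal K$. Let $x_u$ minimize $\eta'\sum_{u'<u}\langle x,\hat l_{u'}\rangle+\psi(x)$, and write $\|\hat l_u\|_*=\|\nabla^2\psi(x_u)^{-1/2}\hat l_u\|$. If $\eta'\|\hat l_u\|_*\le1/4$ for all $u$, then every $x^*\in(1-1/T)\mathcal K+x_1/T$ satisfies

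$$\sum_u\langle x_u-x^*,\hat l_u\rangle\le\frac{\vartheta\ln T}{\eta'}+2\eta'\sum_u\|\hat l_u\|_*^2.\tag{11}$$

Run the phases of Algorithm 1 with $\Lambda=d^2\vartheta\iota$, using this update with $\eta'=\eta_i/d^2$. In each super-episode, draw a uniform unit vector $\xi$. Then draw a deterministic policy $\pi$ with

$$\mathbb E[\phi(\pi)\mid\xi]=x_u+\nabla^2\psi(x_u)^{-1/2}\xi.$$

Let $p$ be the marginal law of $\pi$, and draw $\pi^\circ\sim p$ independently. Always take $h=0$, so that $X$ is a scalar and $\pi'=\pi^\circ$. Set

$$\hat g=3HX\xi,\qquad\hat l=d\,\nabla^2\psi(x_u)^{1/2}\hat g .$$

The baseline in (4) is now a constant. Since $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=I/d$, we obtain $\mathbb E\hat l=\sum_t\theta_t$.

Inequality (5) holds with equality for $h=0$, whatever $p$ is. Hence Lemmas 3 and 4 remain valid, with $v_t(\bar\pi)$ read as $\mathbb E_pv_t(\pi)$. So does (7), and $\eta'\|\hat l\|_*\le6\iota H\eta_i\tau_i\le1/4$.

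Since $\|\hat l\|_*=d\|\hat g\|$, inequality (11) is exactly (8) with $w=0$. Shrinking the comparator toward $x_1$ costs at most $H$ in total. Step-3 of Appendix D now applies with $\mathcal W=0$ and $\Lambda=\tilde O(d^3)$. ∎
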